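# Exact Expansion of Post-LayerNorm Transformers to Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A function preserving expansion turns a trained transformer into a larger one with identical outputs. For pre-norm transformers, every hidden dimension can be reached in this way. For the original architecture, which applies LayerNorm after each residual addition, the known expansions reach only integer multiples of the hidden dimension $h$.

This work removes that restriction and bounds the cost of doing so. Every post-LayerNorm ReLU transformer can be expanded exactly to every hidden dimension $h+d$ by adding $h-1$ neurons to each MLP. Three neurons suffice when $d>h$ and the gains are nondegenerate. Conversely, if $q$ additional neurons suffice for all models, then $d(q+1)=\Omega(h)$ and $d+q=\Omega(h/\log^2 2d)$, however the weights of the larger model are chosen. In particular, a wider transformer need not be able to represent a narrower one, and the first construction is optimal up to a constant factor for every fixed $d$.

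## 1 Introduction

Large transformers are expensive to train, so it is attractive to initialize them from smaller trained models. The initialization loses nothing if the two models compute the same function. Gesmundo & Maile (2023) achieve this for six scaling dimensions of a pre-norm transformer with RMSNorm, and suggest that other placements of the normalization need only simple changes.

The original Transformer (Vaswani et al., 2017) and BERT (Devlin et al., 2019) place LayerNorm on the residual path. Each skip connection then applies a learned gain and subtracts a mean, and adding coordinates changes that mean. The most general result we know of, LEMON (Wang et al., 2024), reaches every width for pre-LayerNorm models. For post-LayerNorm models it requires the new width to be a multiple of the old one.

We treat all the remaining widths. Instead of padding or copying the residual stream, we embed it by an isometry that changes from one sublayer to the next. The gains of the larger model are chosen by solving an inverse eigenvalue problem.

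The contributions, summarized in Table 1, are:

1. an exact expansion to every larger hidden dimension, with no assumption on the weights;
2. an expansion to every hidden dimension above $2h$ that adds three neurons per MLP;
3. a layer addition that is exact for a positive normalization constant, which completes the six transformations for this architecture;
4. a lower bound showing that additional neurons cannot be avoided.

## 2 Transformer architecture formalization

Token representations are column vectors in $\mathbb R^h$, with $h\ge3$. Let $H_h=\mathbf 1^\perp$, let $\Pi$ be the orthogonal projection onto $H_h$, and let $\odot$ be the entrywise product. For $\varepsilon>0$, put

$$\nu(y)=\frac{\Pi y}{\sqrt{|\Pi y|^2/h+\varepsilon}}.$$

A *model* with $N$ layers has $L=2N$ steps. Its input $x_0$ is a sequence of vectors in $\mathbb R^h$, positional embeddings included. Step $l\in\{0,\dots,L-1\}$ computes

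$$z_{l+1}=\nu\big(x_l+F_l(x_l)\big),\qquad x_{l+1}=g_{l+1}\odot z_{l+1}+b_{l+1}.\tag{1}$$

For even $l$, the branch $F_l$ is multi head softmax attention (MHA), unmasked or causal. For odd $l$, it is a two-layer ReLU MLP with $p\ge1$ neurons. All projections are affine, and everything except attention acts token by token. The output is an affine function of $x_L$, not tied to the embedding.

The skip connection acts on $z_l$ through the symmetric operator $B(g_l)$, where

$$B(g):H_h\to H_h,\qquad B(g)z=\Pi(g\odot z).$$

A gain $g$ without zero entries is *exceptional* if $\sum_i1/g_i=0$, and *nondegenerate* otherwise. The equation $g\odot z=\mathbf 1$ has a solution in $H_h$ exactly when $g$ is exceptional. Positive gains are nondegenerate, and $B(g)$ is invertible for nondegenerate $g$.

**Definition 2.1 (Expansion).** Let $d\ge1$ and $q\ge0$. A *$(d,q)$-expansion* of a model is a model of the same depth, with hidden dimension $\hat h=h+d$ and $p+q$ neurons per MLP, that gives the same output on all input sequences of all lengths. Its input is obtained by applying one fixed affine map to each token of $x_0$. Its weights, its number and size of heads, and its constant $\hat\varepsilon>0$ are unrestricted.

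The input map can be folded into the embedding tables. The constructions below keep $\varepsilon$ and the number and size of heads. Hats mark objects of the larger model.

## 3 Function preserving transformations

Four transformations of Gesmundo & Maile (2023) act inside a branch: MLP expansion, head addition, heads expansion and attention expansion. They apply to (1) without change. This section supplies the other two. Each transformation returns a model of the form (1), so those four and the ones in Sections 3.2 and 3.4 compose in any order.

| Result | Scope | Additional neurons $q$ per MLP |
|---|---|---|
| Wang et al. (2024) | $h$ divides $d$ | $0$ |
| Theorem 3.2 | every $d\ge1$, all weights | $h-1$ |
| Theorem 3.3 | every $d>h$, nondegenerate gains | $3$ |
| Theorem 3.4 | one more layer, all weights | $0$ |
| Corollary 3.6 | necessary in the worst case | $d(q+1)=\Omega(h)$ and $d+q=\Omega(h/\log^22d)$ |

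*Table 1: Exact expansions of post-LayerNorm transformers.*

### 3.1 Stream re-encoding

*Stream re-encoding* reduces the expansion of a model to a problem about its gains. Put $\kappa=\sqrt{\hat h/h}$.

**Definition 3.1 (Stream re-encoding).** A *re-encoding of rank $\rho$* consists of linear isometries $J_1,\dots,J_L:H_h\to H_{\hat h}$ and gains $\hat g_1,\dots,\hat g_{L-1}$ such that, for $1\le l<L$:

(a) $\hat g_l\odot J_lz=0$ implies $g_l\odot z=0$;

(b) $R_l:=J_{l+1}B(g_l)-B(\hat g_l)J_l$ is zero for even $l$ and has rank at most $\rho$ for odd $l$.

**Theorem 3.1 (Function preserving re-encoding).** A re-encoding of rank $\rho$ yields a $(d,\rho)$-expansion in which $\hat z_l=\kappa J_lz_l$ for all $l$. With GELU or SiLU in place of ReLU, it yields a $(d,2\rho)$-expansion.

Informally: the skip connection around attention must be matched exactly, while new neurons can repair a mismatch around the MLP.

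The proof is in Appendix A.1.

### 3.2 Hidden dimension expansion

The general expansion uses the singular values of the old skip connection as the new gains.

**Definition 3.2 (Hidden dimension expansion).** For even $l$ with $2\le l\le L-2$, let $\sigma_1\ge\dots\ge\sigma_{h-1}$ be the singular values of $B(g_l)$. Set

$$\hat g_l=(\sigma_1,\ \sigma_1,\sigma_2,\dots,\sigma_{h-1},\ \underbrace{\sigma_{h-1},\dots,\sigma_{h-1}}_{d}).\tag{2}$$

If $g_l$ is exceptional, use instead

$$\hat g_l=(\sigma_1,\ \sigma_1,\dots,\sigma_{h-2},\ \underbrace{\sigma_{h-2},\dots,\sigma_{h-2}}_{d},\ -\gamma),\tag{3}$$

with $\gamma>0$ chosen to make $\hat g_l$ exceptional. Choose isometries satisfying

$$J_l^\top B(\hat g_l)^2J_l=B(g_l)^2,\qquad J_{l+1}B(g_l)=B(\hat g_l)J_l.\tag{4}$$

For odd $l$, set $\hat g_l=\mathbf 1$. The isometries $J_1$ and $J_L$ are arbitrary.

**Theorem 3.2 (Function preserving hidden dimension expansion).** For every model and every $d\ge1$, the equations (4) are solvable and define a re-encoding of rank $h-1$. Hence every model has a $(d,h-1)$-expansion.

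Informally: with $h-1$ more neurons per MLP, every larger width is reachable.

The proof is in Appendix A.2.

Under the usual convention $p=4h$, $\hat p=4\hat h$, these neurons are already available when $\hat h\ge1.25h$ for ReLU, and when $\hat h\ge1.5h$ for GELU. This covers the step from 512 to 768. A LayerNorm on the embedding, as in BERT, is handled by applying the same recipe at $l=0$.

### 3.3 Expansion beyond doubling

When $e=\hat h-2h\ge1$, a rank one perturbation of two unequal copies of the stream is enough.

**Definition 3.3 (Expansion beyond doubling).** For even $l$ with $2\le l\le L-2$, write $g=g_l$ and $\psi=\langle g,z\rangle$. For scalars $\mu,\lambda,\eta$, put

$$v_+=-\mu B(g)^{-2}\Pi g,\qquad v_-=-\tfrac{25}{7}(v_++\lambda\Pi g)-\tfrac{5e\eta}{h}\mathbf 1.$$

Choose the scalars so that $\eta\ne0$ and

$$2\mu=|B(g)v_+|^2+|g\odot v_-|^2,\qquad 2\lambda=\tfrac{16}{25}|v_++v_-|^2+\tfrac9{25}|v_+-v_-|^2+e\eta^2.\tag{5}$$

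Then set

$$J_lz=\Big(\tfrac45\big(z+\psi(v_++v_-)\big),\ \tfrac35\big(z+\psi(v_+-v_-)\big),\ \eta\psi\mathbf 1_e\Big),$$

$$\hat g_l=\tfrac1{\sqrt2}\Big(\tfrac54g,\ \tfrac53g,\ \tfrac{1+\langle g,v_+\rangle}{h\eta}\mathbf 1_e\Big),\qquad J_{l+1}=B(\hat g_l)J_lB(g)^{-1}.$$

For odd $l$, set $\hat g_l=\sqrt2(\frac45g_l,\frac35g_l,\mathbf 1_e)$. Finally, set $J_1z=(z,z,0)/\sqrt2$ and $J_Lz=(\frac45z,\frac35z,0)$.

**Theorem 3.3 (Function preserving expansion beyond doubling).** If $d>h$ and $g_1,\dots,g_{L-1}$ are nondegenerate, these choices are possible and define a re-encoding of rank $3$. Hence the model has a $(d,3)$-expansion.

Informally: above twice the width, the overhead is constant.

The proof is in Appendix A.3.

### 3.4 Layer addition

A layer with zero branches still normalizes twice, and $\nu\circ\nu\ne\nu$ when $\varepsilon>0$. Suitable gains correct for this.

**Definition 3.4 (Layer addition).** Let $l$ be the MLP step of any layer. Halve $g_l$ and $b_l$, and replace $F_l(x)$ by $F_l(2x)/2$. After this step, insert a layer whose two output projections, biases included, are zero. Give the three resulting consecutive normalizations the gains $\sqrt\varepsilon\,\mathbf 1$, $\sqrt{2\varepsilon}\,\mathbf 1$, $\sqrt2\,g_{l+1}$ and the biases $0$, $0$, $b_{l+1}$.

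**Theorem 3.4 (Function preserving layer addition).** The resulting model computes the same function.

Informally: the three normalizations compose to the original one.

The proof is in Appendix A.4.

### 3.5 Necessity of additional neurons

The lower bound uses a model whose MLPs keep all $p$ neurons occupied and whose gains force an expansion to respect the coordinate axes.

**Definition 3.5 (Hard model).** Fix integers $c\ge1$, $k\ge2$ and $N$ with $L=2N\ge L_0:=ck+3$. Assume $n:=h-6L-7\ge15$, and let $S=\{1,\dots,n\}$. Give each $i\in S$ a label with $c$ digits from $\{1,\dots,k\}$, using each label at most $m=\lceil n/k^c\rceil$ times. Define positive vectors $w_1,\dots,w_L\in\mathbb R^h$ as follows.

- For $i>n$, let $w_l(i)=i^{\,l-1}$.
- On $S$, let $w_1=w_2=1$ and $w_3(i)=i$.
- On $S$, let $w_4,\dots,w_{L_0}$ be the $ck$ functions $1+[\text{digit }e\text{ equals }v]$, and let all later $w_l$ equal $1$.

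For $1\le l<L$, the gains are $g_l=\sqrt{w_{l+1}/w_l}$ entrywise, and $b_l=e_h$, the last basis vector. All attention branches are zero. The output is the first coordinate of $z_L$. For odd $l$, the MLP computes

$$\eta_l\,e_h\sum_{j=1}^p\mathrm{ReLU}\big((z_l-\zeta_l)_{h-1}+j\,(z_l-\zeta_l)_h\big),$$

which is possible because $z_l$ is an affine function of $x_l$. The points $\zeta_l\in H_h$ and the small numbers $\eta_l>0$ are fixed in Appendix A.5.

**Theorem 3.5 (Lower bound).** If the hard model has a $(d,q)$-expansion and $k^c\ge20(d+16)$, then

$$h\le1000\,c\,\big(d+19N+(ck+3)q\big).\tag{6}$$

**Corollary 3.6.** Let $q^*=q^*(h,d,p)$ be the least $q$ such that every model with hidden dimension $h$, $p$ neurons per MLP and positive gains has a $(d,q)$-expansion. There is an absolute constant $C$ such that

$$q^*\le h-1,\qquad q^*\le3\ \text{ if }d\ge h,\qquad d\,(q^*+1)\ge\frac hC,\qquad d+q^*\ge\frac{h}{C\log^2(2d)}.$$

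Informally: a bounded increase in width costs $\Theta(h)$ neurons, and a fixed budget of three or more neurons requires an increase in width of $\Theta(h)$.

Both proofs are in Appendix A.5. The bounds hold for every $p$, including $p=4h$.

## 4 Related work

Net2Net (Chen et al., 2016) widens networks by copying neurons. Chen et al. (2022) and Shen et al. (2022) adapt copying to transformers, and Ma et al. (2026) show that duplication can also preserve training dynamics. Gesmundo & Maile (2023) reach arbitrary widths for pre-norm RMSNorm models by zero padding. Yao et al. (2024) show that copying fails under LayerNorm unless all coordinates are copied equally often, and avoid the problem by adding masks to the architecture. Their obstruction concerns one operator, whereas Theorem 3.5 concerns all weights.

LEMON (Wang et al., 2024, Appendix D.2) is the closest work. It states the divisibility restriction removed here. Its post-LayerNorm layer addition uses $\nu\circ\nu=\nu$, and Definition 3.4 is that construction corrected for $\varepsilon>0$. Moving the centering into branch weights is due to Jiang et al. (2023); see also Guo et al. (2026). Konda (2026) proves identifiability of pre-norm RMSNorm decoders, also through primality arguments, but does not cover mean subtraction.

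Several tools are borrowed. Theorem 3.2 rests on Fan & Pall (1957). The primality of high rank quadrics in Lemma A.1 is an instance of a principle developed by Ananyan & Hochster (2020). Rounding almost invariant subspaces, including graphs of operators, is studied by Kazhdan & Polishchuk (2021) and Polishchuk & Ryan (2026). Obtaining invariance from a submodular extremum is a standard device, used for example by Aka et al. (2018).

## 5 Conclusion

All six function preserving expansions are available for post-LayerNorm transformers, with no divisibility condition. In contrast with the pre-norm case, the hidden dimension cannot always grow independently of the MLP. The cost is determined up to constants for bounded $d$ and for bounded $q\ge3$. The least total $d+q$ lies between $\Omega(h/\log^2h)$ and $h$, and that gap remains open.

The lower bound is a worst-case statement about ReLU models of equal depth, with real inputs of all lengths. Its constants are too large to constrain the widths in current use. The constructions are exact in real arithmetic, and their effect on later training has not been tested.

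## A Proofs

### A.1 Stream re-encoding

For an isometry $J$ we have $|\kappa J\Pi y|^2/\hat h=|\Pi y|^2/h$. Hence

$$\hat\Pi\hat y=\kappa J\Pi y\quad\Longrightarrow\quad\hat\nu(\hat y)=\kappa J\nu(y).\tag{7}$$

Set $\hat b_l=\kappa J_{l+1}\Pi b_l$ for $1\le l<L$, and $\hat g_L=\mathbf 1$, $\hat b_L=0$. The intended representations are

$$\hat x_0=\kappa J_1\Pi x_0+\langle\mathbf 1,x_0\rangle\mathbf 1,\qquad\hat x_l=\kappa\,\hat g_l\odot J_lz_l+\hat b_l.$$

For each $l$ there is an affine map $r_l$ with $r_l(\hat x_l)=x_l$. This follows from injectivity for $l=0,L$, and from (a) otherwise. Compose the input projections of $F_l$ with $r_l$, and its output projection with $\kappa J_{l+1}\Pi$. The new branch then outputs $\kappa J_{l+1}\Pi F_l(x_l)$. Compose the final projection with $r_L$.

Let $l$ be odd. By (a), $R_lz=0$ whenever $\hat g_l\odot J_lz=0$. So $\kappa R_lz_l=\sum_{i\le\rho}a_i(\hat x_l)u_i$ for some affine functions $a_i$ and vectors $u_i$. Since $|z_l|\le\sqrt h$, there is a constant $K$ with $a_i=\mathrm{ReLU}(a_i+K)-K$ on all inputs. Thus $\rho$ new neurons and a change of output bias add $\kappa R_lz_l$ to the branch. For GELU or SiLU, use $a=\phi(a)-\phi(-a)$ instead.

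For $1\le l<L$ we now have

$$\hat\Pi(\hat x_l+\hat F_l)=\kappa\big(B(\hat g_l)J_l+R_l\big)z_l+\kappa J_{l+1}\Pi(b_l+F_l)=\kappa J_{l+1}\Pi(x_l+F_l).$$

The two outer expressions also agree for $l=0$. Induction with (7) gives $\hat z_l=\kappa J_lz_l$ for all $l$, so the outputs agree. ∎

### A.2 Hidden dimension expansion

We use the following theorem, whose "only if" part is Cauchy interlacing.

*Fan & Pall (1957).* Let $A$ and $B$ be real symmetric matrices of orders $n+d$ and $n$, with nonincreasing eigenvalues $\alpha_i$ and $\beta_i$. There is a real $J$ with $J^\top J=I$ and $J^\top AJ=B$ if and only if $\alpha_i\ge\beta_i\ge\alpha_{i+d}$ for $1\le i\le n$.

Fix an even $l$ and drop the index. The entries of $\hat g$ are nonincreasing, and $B(\hat g)$ is the compression of $\mathrm{diag}(\hat g)$ to a hyperplane. Its eigenvalues therefore satisfy $\hat g_i\ge\lambda_i\ge\hat g_{i+1}$ for $i<\hat h$.

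In case (2), all $\lambda_i$ are nonnegative and $\hat g_{i+1}=\sigma_i$. Hence

$$\lambda_i\ge\sigma_i\ge\lambda_{i+d}\qquad(1\le i\le h-1).\tag{8}$$

In case (3), the kernel of $B(g)$ is the line spanned by $(1/g_i)_i$. So $\sigma_{h-2}>\sigma_{h-1}=0$, and $\gamma$ exists. Interlacing gives $\lambda_i>0$ for $i\le\hat h-2$. Since $\hat g$ is exceptional, $B(\hat g)$ is singular, so $\lambda_{\hat h-1}=0$. Now (8) holds for $i\le h-2$ as before, and for $i=h-1$ it reads $\lambda_{h-1}\ge0\ge0$.

Squaring (8) and applying the theorem gives $J_l$. Then $|B(\hat g)J_lz|=|B(g)z|$, so $B(g)z\mapsto B(\hat g)J_lz$ is a well defined isometry on the range of $B(g)$. Any isometric extension to $H_h$ serves as $J_{l+1}$. The pairs $(J_l,J_{l+1})$ for different even $l$ do not overlap.

To check (a), suppose $\hat g\odot J_lz=0$. Then $B(g)z=0$, so $g\odot z$ is constant. If $g$ is not exceptional, the constant is zero. If $g$ is exceptional, then $\hat g$ has no zero entry and $z=0$.

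For odd $l$, condition (a) is immediate and $\operatorname{rank}R_l\le\dim H_h=h-1$. ∎

### A.3 Expansion beyond doubling

The right sides of (5) are homogeneous quadratic forms in $(\mu,\lambda,\eta)$. The implicit function theorem at the origin gives a solution for every sufficiently small $\eta$.

Let $l$ be even, $2\le l\le L-2$. The entries of $J_lz$ sum to $\psi(\frac15\langle\mathbf 1,v_-\rangle+e\eta)=0$. By the second equation of (5),

$$|J_lz|^2=|z|^2+2\psi\big\langle z,v_++\tfrac7{25}v_-\big\rangle+2\lambda\psi^2=|z|^2.$$

Put $z'=z+\psi v_+\in H_h$. The first $2h$ entries of $\hat g_l\odot J_lz$ are $g\odot(z'\pm\psi v_-)/\sqrt2$, and each of the last $e$ entries equals their mean. Therefore

$$B(\hat g_l)J_lz=\tfrac1{\sqrt2}\big(B(g)z'+\psi\,g\odot v_-,\ B(g)z'-\psi\,g\odot v_-,\ 0\big).$$

We have $\langle B(g)z,B(g)v_+\rangle=-\mu\psi$. By the first equation of (5), the displayed vector thus has norm $|B(g)z|$. So $J_{l+1}$ is an isometry and $R_l=0$. Condition (a) holds because $B(g)$ is injective.

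Let $l$ be odd. By the formulas above, $J_l$ agrees with $J_1$ on a subspace of codimension at most one, and so does $J_{l+1}$ with $J_L$. Also $B(\hat g_l)J_1z=J_LB(g_l)z$ whenever $\langle g_l,z\rangle=0$. Hence $R_l$ vanishes on a subspace of codimension at most three. Condition (a) holds because $\hat g_l$ has no zero entry. ∎

### A.4 Layer addition

Substitution gives

$$\nu\big(\sqrt\varepsilon\,\nu(y)\big)=\frac{\Pi y}{\sqrt{2|\Pi y|^2/h+\varepsilon}}=\frac{\nu(\sqrt2\,y)}{\sqrt2}.$$

Let $y=x_l+F_l(x_l)$ in the original model. Before their gains are applied, the three normalizations output $\nu(y/2)$, $\nu(y/\sqrt2)/\sqrt2$ and $\nu(y)/\sqrt2$. The last gain and bias restore $x_{l+1}$. ∎

### A.5 Necessity of additional neurons

Call the hard model the *source* and its expansion the *target*. Steps 1–5 turn equality of their functions into linear algebra about one isometry $J$. Step 6 shows that $J$ is close in rank to a signed permutation. Step 7 shows that it cannot be too close when $\hat h\ne h$.

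A *pattern* specifies which neurons are active, meaning that their preactivation is strictly positive. The pattern is locally constant on a dense open set of inputs.

**Choice of $\zeta_l$ and $\eta_l$.** The source acts on single tokens $x\in\mathbb R^h$. For each pattern, step $l\ge1$ has the form $z_{l+1}=\nu(B'z_l+\beta\,\Pi e_h)$ with $B':H_h\to H_h$. We require that $B'$ be invertible and $\beta\ne0$ for every pattern. This holds for even $l$. For odd $l$, it holds once $\zeta_l$ is fixed and $\eta_l$ is small enough.

Choose the parameters in increasing order of $l$. The map $\nu$ is a local diffeomorphism of $H_h$. So $x\mapsto z_l$ is a submersion to $H_h$ wherever the pattern before step $l$ is locally constant. Pick such a point $x^{(l)}$ for which $\zeta_l:=z_l(x^{(l)})$ satisfies

$$(\zeta_l)_h+(h-1)(\zeta_l)_{h-1}\ne0,\qquad\langle\Pi(g_l\odot\zeta_l+e_h),e_h\rangle\ne0.\tag{9}$$

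This is possible because each condition excludes at most a hyperplane of $H_h$.

#### Step 1: Removing attention

Feed the target the sequence $(0,\dots,0,x)$ of length $s$, and let $s\to\infty$. We claim that at each step the first $s-1$ tokens are equal and converge to a limit independent of $x$, and that the last token converges.

If this holds before an attention step, the scores are bounded, so every attention weight on the last token is $O(1/s)$. The branch output then converges at all positions to one vector independent of $x$. The claim follows by induction.

In the limit, the last token passes through the target with each attention branch replaced by a constant, which we absorb into the biases. From now on, both models are functions of one vector $x\in\mathbb R^h$, and they are equal.

#### Step 2: Homogeneous coordinates

Write the neurons of step $l$ as $\mathrm{ReLU}(\langle a_j,z_l\rangle+\theta_j)u_j$. There are none for even $l$. Then $z_l=y_l/\tau_l$, where $y_1=\Pi x$, $\tau_0=1$ and

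$$\tau_l=\sqrt{|y_l|^2/h+\varepsilon\tau_{l-1}^2},\qquad y_{l+1}=\Pi\Big(g_l\odot y_l+\tau_lb_l+\sum_j\mathrm{ReLU}(\langle a_j,y_l\rangle+\theta_j\tau_l)u_j\Big).$$

The target satisfies the same recursion, with $\hat y_1$ linear in $(x,\tau_0)$.

Fix a pattern and replace each $\tau_j$ by an indeterminate $T_j$. Then $y_l$ becomes a vector $Y_l$ of linear forms in $x,T_0,\dots,T_{l-1}$. Let $M_lx$ be its part in $x$, and put

$$A_l=M_l^\top M_l,\qquad Q_l=Y_l^\top Y_l/h+\varepsilon T_{l-1}^2,\qquad f_l=T_l^2-Q_l.$$

In the source, $M_l$ maps onto $H_h$. Define

$$U_l=\{x:\ x_{h-1}=x_h=0,\ \langle\sqrt{w_j},x\rangle=0\text{ for }j\le l\}.$$

By induction, for every source pattern,

$$M_jx=\sqrt{w_j}\odot x\qquad(x\in U_l,\ j\le l).\tag{10}$$

Restricting a quadratic form to codimension $e$ lowers its rank by at most $2e$. So, for complex $t_j$,

$$\operatorname{rank}\sum_{j\le l}t_jA_j\ \ge\ \Big|\operatorname{supp}\sum_{j\le l}t_jw_j\Big|-2(l+2).\tag{11}$$

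On the $6L+7$ coordinates $i>n$, the vector $\sum t_jw_j$ is a polynomial in $i$ of degree less than $L$. Hence every nontrivial combination of the $A_j$ has rank at least $3L+4$. The same is then true of the $f_j$.

**Lemma A.1.** Fix a source pattern, an index $1\le l\le L$, and $e\le2$ independent linear forms $P_1,\dots,P_e$ in $x,T_0,\dots,T_l$.

(i) The ideal $(f_1,\dots,f_l,P_1,\dots,P_e)$ is prime of codimension $l+e$ over $\mathbb C$.

(ii) Suppose the pattern before step $l$ is realized on a ball $\Omega$, and the $P_i$, evaluated at $T_j=\tau_j(x)$, are real with independent differentials on $\Omega$. Then any linear form vanishing on a nonempty open part of their common zero set in $\Omega$ lies in their span.

*Proof.* (i) Restrict the $f_j$ to the subspace where all $P_i$ vanish, of dimension $D$. Nontrivial combinations still have rank at least $3l$. The set $\Sigma$ where their gradients are dependent is the union of the kernels of these combinations, so $\dim\Sigma\le(l-1)+(D-3l)<D-2l$.

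Every component of their zero set has dimension at least $D-l$, and so contains a point outside $\Sigma$. The scheme is therefore a generically reduced complete intersection, hence reduced. Two distinct components, being cones, would meet in dimension at least $D-2l$. Their intersection would be singular and so lie in $\Sigma$, which is impossible.

(ii) The corresponding points $t\,(x,1,\tau_1,\dots,\tau_l)$ with $t>0$ form a manifold of real points of dimension $h+1-e$. It lies in an irreducible variety of complex dimension $h+1-e$, so it is Zariski dense there. The form thus belongs to the ideal, whose linear part is spanned by the $P_i$. ∎

#### Step 3: The normalizers agree

**Lemma A.2.** There are constants $\chi_l>0$ with $\hat\tau_l=\chi_l\tau_l$ on $\mathbb R^h$. For source and target patterns realized on a common ball, there are real $t_{lj}$ with

$$\hat A_l=\sum_{j\le l}t_{lj}A_j,\qquad t_{ll}>0.\tag{12}$$

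*Proof.* Take a ball on which both patterns are constant. Extend all functions homogeneously to the cone over it, so that $\tau_0$ becomes a variable. We work in the field of fractions of the analytic functions on this cone. Put $K_l=\mathbb C(x,\tau_0,\dots,\tau_l)$ and

$$\mathcal R_l=\mathbb C[x,T_0,\dots,T_l]/(f_1,\dots,f_l)=\mathcal R_{l-1}\oplus T_l\mathcal R_{l-1}.$$

By Lemma A.1, $\mathcal R_l$ is a domain. It is integral over $\mathcal R_0=\mathbb C[x,T_0]$, so each of its nonzero ideals meets $\mathcal R_0$ nontrivially. Evaluation at $T_j=\tau_j$ is therefore injective. Thus $K_l$ is the fraction field of $\mathcal R_l$, and $[K_l:K_{l-1}]=2$.

Lemma A.1 with $P_1=T_l$ shows that $Q_l$ is a prime element of $\mathcal R_{l-1}$. Order of divisibility by $Q_l$ defines a valuation on $K_{l-1}$.

*Conjugates.* For $1\le l<L$, let a bar denote the automorphism $\tau_l\mapsto-\tau_l$ of $K_l$ over $K_{l-1}$. Write $Q_{l+1}=E+T_lE'$ with $E,E'\in\mathcal R_{l-1}$. As a function, $E\ge\varepsilon\tau_l^2>0$. The linear form $E'$ has part $\frac{2\beta}{h}\langle M_{l+1}x,\Pi e_h\rangle\ne0$ in $x$. So $\bar Q_{l+1}=E-T_lE'$ is not a scalar multiple of $Q_{l+1}$. Both are homogeneous of degree two, so $Q_{l+1}$ does not divide $\bar Q_{l+1}$.

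*Quadratic subextensions.* We show that $K_{j+1}$ is the only quadratic extension of $K_j$ in $K_L$. Let $K_j(\sqrt\delta)$ be one, and let $l\ge j$ be least with $\sqrt\delta\in K_{l+1}$. Then $\sqrt\delta=\rho\tau_{l+1}$ with $\rho\in K_l$. If $l>j$, then $\bar\delta=\delta$, so $\rho^2Q_{l+1}=\bar\rho^{\,2}\bar Q_{l+1}$. The valuation of $\bar Q_{l+1}$ at $Q_{l+1}$ is then odd, contradicting the previous paragraph.

*All subextensions.* The normal closure of a tower of quadratic extensions has a 2-group as Galois group. Every proper subgroup of a finite 2-group lies in a subgroup of index two. So every subfield of $K_L$ that properly contains $K_j$ contains a quadratic extension of $K_j$, which must be $K_{j+1}$. Hence the $K_j$ are the only fields between $K_0$ and $K_L$.

*Comparison with the target.* The common output $(Y_L)_1/\tau_L$ is not in $K_{L-1}$, so it generates $K_L$ over $K_0$. It also lies in $\hat K_L$, where $\hat K_l=K_0(\hat\tau_1,\dots,\hat\tau_l)$ is a tower with steps of degree at most two. Comparing degrees gives $\hat K_l=K_l$ for every $l$.

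Assume $\hat\tau_j=\chi_j\tau_j$ for $j<l$. Then $\hat Q_l$ is a homogeneous element of degree two in $\mathcal R_{l-1}$. Since $\hat\tau_l$ generates $K_l$ over $K_{l-1}$, we have $\hat Q_l=\rho^2Q_l$ with $0\ne\rho\in K_{l-1}$. Its valuation at $Q_l$ is odd, so $Q_l$ divides it, and the quotient is constant. Thus $\hat\tau_l=\chi_l\tau_l$ on the ball.

As a polynomial, $\hat Q_l-\chi_l^2Q_l$ is therefore a real linear combination of $f_1,\dots,f_{l-1}$. Setting all $T_j=0$ gives (12).

Finally, $\chi_l$ is determined by the two patterns. The continuous function $\hat\tau_l/\tau_l$ thus takes finitely many values on a dense subset of $\mathbb R^h$, and is constant. ∎

#### Step 4: The target spends $p$ neurons in each MLP

**Lemma A.3.** For each odd $l$, there are a source pattern, a target pattern and $p$ distinct target neurons $i$ of step $l$ such that each $\hat a_i^\top\hat M_l$ is a combination of $e_{h-1}^\top M_l$ and $e_h^\top M_l$.

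*Proof.* Take a small ball $\Omega$ around $x^{(l)}$. On it, the source pattern before step $l$ is constant, and $\langle y_{l+1},e_h\rangle\ne0$ by (9). The forms

$$P_1=(Y_l-T_l\zeta_l)_{h-1},\qquad P_2=(Y_l-T_l\zeta_l)_h$$

have independent differentials on $\Omega$. Their common zero set $\mathcal Z$ contains $x^{(l)}$.

For $l\ge3$, the coefficient of $T_{l-1}$ in $Y_l$ is $\Pi e_h$. By (9), the $2\times2$ matrix of coefficients of $T_{l-1},T_l$ in $P_1,P_2$ is invertible. Lemma A.1(ii) then shows that no nonzero linear form in $x,T_0,\dots,T_{l-2}$ vanishes on a nonempty open part of $\mathcal Z$.

We now make the target pattern before step $l$ constant, treating the odd steps $j\le l-2$ in order. Once the pattern before step $j$ is constant, Lemma A.2 shows that each preactivation of step $j$, multiplied by $\hat\tau_j$, is a linear form in $x,T_0,\dots,T_j$. Choose a point of $\mathcal Z$ at which none of the nonzero forms vanishes, and shrink $\Omega$ to a ball around it.

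The target preactivations of step $l$, multiplied by $\hat\tau_l$, are now linear forms on $\Omega$. Fix $j\in\{1,\dots,p\}$, and take a point of the hypersurface $\{P_1+jP_2=0\}$ outside $\mathcal Z$. Exactly one source neuron of step $l$ switches there. The gradient of $\tau_{l+1}^2$ jumps by

$$\tfrac{2\eta_l}{h}\langle y_{l+1},e_h\rangle\,\nabla(P_1+jP_2)\ne0.$$

So $\hat\tau_{l+1}=\chi_{l+1}\tau_{l+1}$ is not differentiable there, and some nonzero target form of step $l$ vanishes at that point.

Finitely many closed sets thus cover this part of the hypersurface, so one of them has interior in it. By Lemma A.1(ii), the corresponding form is a nonzero multiple of $P_1+jP_2$. Different $j$ give nonproportional forms, and hence different neurons. Taking the parts in $x$ proves the lemma. ∎

#### Step 5: Linear consequences

Fix source and target patterns realized on a common ball. Put

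$$Z=\mathbb R^S\cap H_h,\qquad r=d+6L+7+L_0(q+2),\qquad g=g_2.$$

From here on, $g_i=\sqrt i$ denotes entry $i$ of $g$, and powers of vectors are entrywise.

**Lemma A.4.** There are an isometry $J:Z\to\mathbb R^{\hat h}$, a vector $\gamma\in\mathbb R^{\hat h}$ and $t\in\mathbb R$ with the following properties, where $\Lambda=\mathrm{diag}(g_i^2+t)$ and $\hat\Lambda=\mathrm{diag}(\gamma_j^2)$.

(i) For $x,y\in Z$,

$$\langle Jx,\hat\Lambda Jy\rangle-\frac{\langle\gamma,Jx\rangle\langle\gamma,Jy\rangle}{\hat h}=\langle x,\Lambda y\rangle-\frac{\langle g,x\rangle\langle g,y\rangle}{h}.\tag{13}$$

(ii) On a subspace of codimension at most $d+16$ in $Z$, we have $\Lambda x\in Z$ and $\hat\Lambda Jx=J\Lambda x$.

(iii) There are a subspace $W\subseteq Z$ with $\dim W\ge\hat h-r$ and vectors $\hat w_l$ such that $\langle x,w_l\odot y\rangle=\langle Jx,\hat w_l\odot Jy\rangle$ for all $x,y\in W$ and $l\le L_0$.

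*Proof.* The first gain equals $1$ on $S$, and the source neurons read and write outside $S$. So $M_2x=M_2^\top x=x$ for $x\in Z$. By (12), $\hat A_2x=c_0x$ on $Z$, where $c_0=t_{21}+t_{22}\ge0$.

Step 2 has no neurons, so $M_3=\Pi\,\mathrm{diag}(g)M_2$ and $\hat M_3=\hat\Pi\,\mathrm{diag}(\hat g_2)\hat M_2$. The vector $\sum_{j\le3}t_{3j}w_j$ has at most one zero in $S$ and at most two outside. By (11),

$$\operatorname{rank}\hat M_2\ge\operatorname{rank}\hat A_3\ge h-13.$$

Since $\dim Z\ge14$, this forces $c_0>0$. Set

$$J=\hat M_2/\sqrt{c_0},\qquad\gamma=\hat g_2\sqrt{c_0/t_{33}},\qquad t=(t_{31}+t_{32})/t_{33}.$$

Then $J^\top Jx=x$ for $x\in Z$, and (12) for $l=3$ gives (i).

For (ii), let $x\in Z$ satisfy $\langle g,x\rangle=\langle g^2,x\rangle=\langle\gamma,Jx\rangle=0$. Then $\Lambda x\in Z$ and $A_3x=g^2\odot x$. Equation (12) gives $J^\top\hat\Lambda Jx=\Lambda x=J^\top J\Lambda x$, where $J$ is the full $\hat h\times h$ matrix. So $\hat\Lambda Jx-J\Lambda x$ lies in $\ker J^\top$, which has dimension at most $d+13$. This proves (ii).

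For (iii), we construct subspaces $W_1\supseteq\dots\supseteq W_{L_0}$ such that, for *every* target pattern,

$$\hat M_lx=\hat g_{l-1}\odot\dots\odot\hat g_1\odot\hat M_1x\qquad(x\in W_l).\tag{14}$$

Start with $W_1=\mathbb R^S\cap U_{L_0}\subseteq Z$, of dimension at least $n-L_0$. Given $W_l$, the restrictions of the functionals $\hat a_i^\top\hat M_l$ to $W_l$ do not depend on the pattern. For odd $l$, at least $p$ of them vanish, by Lemma A.3 and (10). Let $W_{l+1}$ be the common kernel in $W_l$ of the at most $q$ others and of $x\mapsto\langle\hat g_l,\hat M_lx\rangle$. Then (14) holds for $l+1$.

The space $W=W_{L_0}$ has dimension at least $n-L_0(q+2)=\hat h-r$. On $W$, each form $\hat A_l$ with $l\le L_0$ equals $\langle Jx,v\odot Jy\rangle$ for some vector $v$. This follows from (14) for $l\ge2$, and from $\hat A_1=t_{11}A_1$ for $l=1$. Inverting the triangular system (12) and using (10) gives (iii). ∎

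#### Step 6: The isometry is nearly a signed permutation

Put $\Phi=48cr+m(d+16)$.

**Lemma A.5.** There are a set $C\subseteq S$ with $|C|\ge h-2r-2-6\Phi$ and a map $D:\mathbb R^C\to\mathbb R^{\hat h}$, sending basis vectors to signed basis vectors on distinct coordinates, such that $\hat\Lambda D=D\Lambda$ and

$$W^*=\{x\in\mathbb R^C\cap Z:\ Jx=Dx\}$$

has codimension at most $\Phi$ in $\mathbb R^C$.

*Proof.* Let $\Gamma=\{(x,Jx):x\in Z\}\subseteq\mathbb R^S\oplus\mathbb R^{\hat h}$ and $\Theta=\Lambda\oplus\hat\Lambda$. For subspaces, define

$$\operatorname{dist}(X,Y)=2\dim(X+Y)-\dim X-\dim Y,\qquad\operatorname{def}(X)=\dim(X+\Theta X)-\dim X.$$

The first is a metric invariant under invertible linear maps. Lemma A.4(ii) gives $\operatorname{def}(\Gamma)\le d+16$.

*Sign changes that nearly preserve $\Gamma$.* Fix a digit position. For $I\subseteq\{1,\dots,k\}$, let $u^I\in\{0,1\}^S$ indicate the coordinates whose digit lies in $I$. By Lemma A.4(iii), there are vectors $\hat u^I=\sum_{v\in I}\hat u^{\{v\}}$ with

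$$\langle x,u^I\odot y\rangle=\langle Jx,\hat u^I\odot Jy\rangle\qquad(x,y\in W).$$

Let $b\in\{0,1\}$. If $x\in W$ is supported on $\{u^I=b\}$, then $(\hat u^I-b\mathbf 1)\odot Jx$ lies in $(JW)^\perp$, which has dimension at most $r$. So it vanishes on a subspace $E_b$ of such $x$, of dimension at least $|\{u^I=b\}|-2r$.

The space $J(E_0\oplus E_1)$ has dimension at least $n-4r\ge\hat h-5r$. It is supported where $\hat u^I\in\{0,1\}$. Hence, for each $I$, at most $5r$ coordinates $j$ have $\hat u^I_j\notin\{0,1\}$.

Call $j$ *regular* if $(\hat u_j^{\{v\}})_v$ is zero or a standard basis vector. For other $j$, the function $I\mapsto\hat u^I_j(\hat u^I_j-1)$ is a nonzero polynomial function of degree at most two on $\{0,1\}^k$. Such a function is nonzero on at least a quarter of the cube. Averaging over $I$ shows that at most $20r$ coordinates are not regular.

Let $\omega_I$ be the diagonal map with entries $1-2u^I_i$ on $S$, entries $1-2\hat u^I_j$ on regular target coordinates, and $1$ elsewhere. These sign matrices satisfy $\omega_I\omega_{I'}=\omega_{I\triangle I'}$. If $x\in E_0\oplus E_1$ and $Jx$ is supported on regular coordinates, then $\omega_I(x,Jx)\in\Gamma$. Such $x$ form a space of dimension at least $n-24r$, so $\operatorname{dist}(\Gamma,\omega_I\Gamma)\le48r$.

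Let $\mathcal G$ be the group generated by these maps over all $c$ digit positions. Each element is a product of $c$ of them. Hence $\operatorname{dist}(\Gamma,\omega\Gamma)\le48cr$ for all $\omega\in\mathcal G$.

*An invariant subspace.* Consider

$$\Psi(X)=\frac1{|\mathcal G|}\sum_{\omega\in\mathcal G}\operatorname{dist}(X,\omega\Gamma)+m\operatorname{def}(X).$$

The functions $\dim(X+Y)$ and $\dim(X+\Theta X)$ are submodular in $X$, and $\dim X$ is modular. So $\Psi(X+X')+\Psi(X\cap X')\le\Psi(X)+\Psi(X')$. Minimizers are therefore closed under sums, and there is a unique largest minimizer $X$.

Since $\Theta$ commutes with $\mathcal G$, the function $\Psi$ is $\mathcal G$-invariant, and hence so is $X$. It follows that

$$\operatorname{dist}(X,\Gamma)+m\operatorname{def}(X)=\Psi(X)\le\Psi(\Gamma)\le\Phi.\tag{15}$$

*Extracting $D$.* Decompose $X$ along the joint eigenspaces of $\mathcal G$. These are $\Theta$-invariant coordinate subspaces. Each contains at most $m$ source coordinates, because $\mathcal G$ separates labels. The function $\operatorname{def}$ is additive over the components, so at most $\operatorname{def}(X)$ components fail to be $\Theta$-invariant. Let $X'$ be the sum of the others. By (15), its projection to $\mathbb R^S$ has dimension at least

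$$\dim(X\cap\Gamma)-m\operatorname{def}(X)\ge n-1-\Phi.$$

Now $X'$ decomposes along the eigenspaces of $\Theta$, and the entries of $\Lambda$ are distinct. So, for $i$ in a set $C_0\subseteq S$ of size at least $n-1-\Phi$, there are vectors $(e_i,v_i)\in X$ with $\hat\Lambda v_i=\Lambda_{ii}v_i$. The $v_i$ have disjoint supports. Put $De_i=v_i$.

The graph of $D$ lies in $X$, and $X\cap\Gamma$ has codimension at most $\Phi$ in $X$. So the vectors $x\in\mathbb R^{C_0}\cap Z$ with $Jx=Dx$ have codimension at most $\Phi$ in $\mathbb R^{C_0}$. The same bound holds for every subset of $C_0$.

The form $\sum_i(|v_i|^2-1)x_i^2$ vanishes on these vectors, so its rank is at most $2\Phi$. Thus at least $n-1-3\Phi$ of the $v_i$ are unit vectors. Their supports are disjoint subsets of $\hat h$ coordinates. Hence at least

$$2(n-1-3\Phi)-\hat h\ge h-2r-2-6\Phi$$

of them have support of size one. Let $C$ index those. ∎

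#### Step 7: Centering excludes signed permutations

**Lemma A.6.** The set $C$ satisfies $|C|\le4\Phi+2$.

*Proof.* Restrict all source vectors to $C$. Let $V$ be the orthogonal complement of $W^*$ in $\mathbb R^C$, so that $\dim V\le\Phi$. Let $\gamma'=D^\top\gamma$, so that $\gamma_i'^2=g_i^2+t$.

For $x\in W^*$, equation (13) reduces to $\langle\gamma',x\rangle^2/\hat h=\langle g,x\rangle^2/h$. If a product of two linear forms vanishes on a subspace, so does one factor. Hence, for some $s\in\{\pm1\}$,

$$u:=\gamma'/\sqrt{\hat h}+s\,g/\sqrt h\ \in V.$$

Suppose $x\in W^*$ is orthogonal to $g$ and $g^2$. Then $\langle\gamma',x\rangle=0$ and $y=\Lambda x\in\mathbb R^C\cap Z$. Equation (13) gives $\langle Dy,Jy\rangle=|y|^2$. Both $D$ and $J$ are isometries, so $Dy=Jy$. Thus $y\in W^*$, and so $g^2\odot x\in W^*$. Taking orthogonal complements,

$$g^2\odot V\subseteq V+\operatorname{span}(g,g^2).$$

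By induction, $g^{2j}\odot u\in V+\operatorname{span}(g,g^2,\dots,g^{2j})$ for all $j\ge0$. Choose a component in $V$ for each $j=0,\dots,\Phi$. These components are linearly dependent. Hence there are a monic polynomial $P$ of degree $\mu\le\Phi$ and a polynomial $R$ of degree at most $2\mu$ with $P(g_i^2)u_i=R(g_i)$ for all $i\in C$.

Isolating $\gamma_i'$ and squaring shows that each $g_i$ with $i\in C$ is a root of

$$\frac{P(\xi^2)^2(\xi^2+t)}{\hat h}-\Big(R(\xi)-\frac{s\,\xi P(\xi^2)}{\sqrt h}\Big)^2.$$

This polynomial has degree $4\mu+2$, because its leading coefficient is $1/\hat h-1/h\ne0$. The $g_i$ are distinct, so $|C|\le4\Phi+2$. ∎

**Proof of Theorem 3.5.** Lemmas A.5 and A.6 give $h\le10\Phi+2r+4$. Since $k^c\ge20(d+16)$ and $r\ge d+16$, we have $m(d+16)\le h/20+r$. Therefore

$$h/2\le480cr+12r+4\le500cr.$$

Finally, $L_0\le2N$ and $N\ge3$ give $r\le d+19N+(ck+3)q$. This proves (6). ∎

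**Proof of Corollary 3.6.** The upper bounds follow from Theorems 3.2 and 3.3, together with duplication when $d=h$.

For the lower bounds, take $N=\lceil(ck+3)/2\rceil$ with $k^c\ge20(d+16)$. If $h\ge12N+22$, the hard model exists and has positive gains, so (6) holds with $q=q^*$. Otherwise (6) holds trivially.

The choice $c=1$, $k=20(d+16)$ gives $h=O(d(q^*+1))$. The choice $k=2$, $c=\lceil\log_2(20(d+16))\rceil$ gives $h=O((d+q^*)\log^2(2d))$. ∎
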